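# Subpolynomial Rates in Probit Mixed Models with Area-Level Covariates, Fixed Area Size and Unknown Random Effects Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized partially linear mixed model for binary responses with bounded, continuously distributed area-level covariates. Each of $D$ areas supplies a fixed number $J\ge2$ of responses. The random effect is independent of the covariates, and its distribution is unknown. Take the probit link, centred sub-Gaussian effects, and a coefficient vector bounded away from zero. We prove that the minimax risks for the coefficients and for the nonparametric component, and the minimax regret for predicting an area proportion, are all $\exp\{-\Theta(\log D/\log\log D)\}$. These targets are therefore identified, but none can be estimated at any polynomial rate. In the model without linear part, the same order is the detection boundary for polynomial departures from a line of unit slope. The lower bounds hold in shrinking neighbourhoods of the normal distribution, and extend to a dense class of links. For the logistic link, by contrast, a regression function of smoothness at least one can be estimated up to a constant at the classical nonparametric rate. Without linear part, its linearity can also be tested at the classical rate.

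*Keywords and Phrases:* mixed effects models, small area statistics, random effects distribution, minimax rates, specification testing, probit and logit.

## 1 Introduction

Random intercepts are the usual way to describe binary observations that come in groups. Often the regressors refer to the group as a whole, as with census variables attached to a small area or the dose given to a litter. For Gaussian responses this is the design of Fay and Herriot (1979). For binary responses see Ochi and Prentice (1984) and Jiang and Lahiri (2001).

Lombardía and Sperlich (2008) let a part of the regression function be nonparametric. They estimate it by kernel profile likelihood, and test its linearity by a bootstrap along the lines of Härdle, Mammen and Müller (1998). Their motive is that small area predictions are only as reliable as the model, and they single out the area-level case as an application. For binary data it reads

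$$\Pr(Y_{dj}=1\mid u_d,T_d,X_d)=\mu_d=g\{m(T_d)+X_d^t\beta+u_d\},\qquad d=1,\dots,D,\quad j=1,\dots,J, \tag{1}$$

with a known inverse link $g$, covariates $T_d\in\mathbb R^q$ and $X_d\in\mathbb R^p$, and effects $u_d\sim F$ independent of the covariates. Their estimators take $F$ to be normal, while their bootstrap reproduces only two of its moments. But a bend in the observed response curve may come from $m$ or from the shape of $F$, and a model check that assumes normality cannot say which. We ask whether estimation, testing and prediction remain feasible when $F$ is unknown.

The role of $F$ has long been debated; see Heagerty and Kurland (2001) and the review of McCulloch and Neuhaus (2011). Chen, Zhang and Davidian (2002) conjectured that the coefficients of group-level covariates are especially vulnerable. A standard remedy is to leave $F$ unspecified (Aitkin, 1999), and Butler and Louis (1997) give consistency results for this approach. Conditional likelihood is of no use here, because it removes $m(T_d)+X_d^t\beta$ together with $u_d$.

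The closest impossibility results concern effects that may depend arbitrarily on the regressors. In a two-period panel of this kind, Chamberlain (2010) showed that only the logistic link gives positive information. Davezies, D'Haultfœuille and Mugnier (2023) found further such links for longer panels. Hoshino (2026) shows that link-scale regressions among random coefficients with an unrestricted joint law are unidentified from binomial counts, for logit and probit alike. Escanciano (2022) treats zero information in general. None of this decides the matter in (1), where independence leaves just one unknown univariate distribution. As for prediction, the binomial Bayes rule is unidentified without covariates (Robbins, 1956). Lee and Kennedy (2026) obtain minimax rates for binomial mixing densities and leave the use of covariates open. To our knowledge, no minimax rate was known for the probit version of (1).

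Write $\ell_D=\log D/\log\log D$. We assume throughout that $J\ge2$ is fixed and that the covariates have a density bounded above and below on a cube. Our main results concern the probit link with centred sub-Gaussian $F$.

- If $\beta$ is bounded away from zero, the minimax risks for $\beta$ and $m$ and the minimax prediction regret lie between $e^{-C\ell_D}$ and $e^{-c\ell_D}$. This holds for every Hölder smoothness of $m$ (Theorems 1 and 3).
- If there is no linear part, the same bounds describe the smallest detectable polynomial departure from a line of unit slope (Theorem 2).

Since $e^{-C\ell_D}=D^{-C/\log\log D}$, every polynomial rate is excluded. The least favourable $F$ has a density whose ratio to the normal density tends uniformly to one. The logistic link behaves quite differently. For smoothness $s\ge1$ it allows the usual rates for estimating $m$ up to a constant and, without linear part, for testing linearity (Theorem 4).

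The reason is as follows. The data reveal about $\ell_D$ derivatives of each of the functions $a\mapsto\int g(a+u)^k\,dF(u)$, $k\le J$. For the logit, the equation $g'=g-g^2$ ties these derivatives together whatever $F$ is. For the probit we show that no linear differential relation of order $N$ among the powers of $g$ holds with relative error smaller than $e^{-CN}$. By duality, *every* analytic perturbation of the model of size $e^{-C\ell_D}$ can then be absorbed into $F$.

Section 2 treats estimation and contains the main lemma, and Section 3 treats testing. Section 4 turns to prediction and to other links. The assumptions are listed in Section 5.

## 2 Estimating the Area-Level Probit Model

Let $\theta=(m,\beta,F)$, $Z_d=(T_d,X_d)\in[-1,1]^{q+p}$ and $\eta(t,x)=m(t)+x^t\beta$. Fix $\sigma>0$ and put $F_0=N(0,\sigma^2)$. The letters $c,C$ denote positive constants that depend only on quantities held fixed, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm on the cube. Define

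$$A_{k,F}(a)=\int g(a+u)^k\,dF(u),\qquad Q_F=A_{1,F}-A_{2,F}.$$

Given $Z_d=z$, a response pattern with $i$ successes has probability $\sum_j(-1)^j\binom{J-i}{j}A_{i+j,F}(\eta(z))$. Hence, if two models have the same design and their functions $A_{k,F}\circ\eta$, $k\le J$, differ by at most $\varepsilon$, the total variation distance between the two samples satisfies

$$\mathrm{TV}\le4^JD\varepsilon. \tag{2}$$

The vector $V_d=(Y_{d1},\,Y_{d1}(1-Y_{d2}))^t$ has regression function $R_\theta=(A_{1,F}\circ\eta,\;Q_F\circ\eta)^t$. For a parameter set $\Theta$ in which $m$ has smoothness $s$, we use the following estimator.

**Procedure A.**

1. Put $\varepsilon_D=D^{-s/(2s+q)}$. Choose a smallest subset $\Theta_D\subset\Theta$ whose regression functions form an $\varepsilon_D$-net of $\{R_\theta:\theta\in\Theta\}$ in supremum norm.
2. Let $\hat\theta$ minimize $\sum_d|V_d-R_\theta(Z_d)|^2$ over $\Theta_D$.

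For probit and logit, each derivative of $A_{k,F}$ is bounded uniformly in $F$. On a bounded interval these functions thus have entropy $O(\varepsilon^{-\kappa})$ for every $\kappa>0$, while the Hölder ball has entropy $O(\varepsilon^{-q/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So $\log|\Theta_D|\le C\varepsilon_D^{-q/s}$. The excess squared loss is bounded, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound give the standard estimate (cf. Györfi et al., 2002, Theorem 7.1)

$$\sup_{\theta\in\Theta}E\|R_{\hat\theta}-R_\theta\|_2^2\le C\{\varepsilon_D^2+D^{-1}\log(2|\Theta_D|)\}\le C\varepsilon_D^2. \tag{3}$$

The $R_\theta$ are uniformly Hölder continuous. So there is $\kappa>0$ such that, for large $D$,

$$\|R_{\tilde\theta}-R_\theta\|_2\le2\varepsilon_D^{1/2}\quad\text{implies}\quad\sup|R_{\tilde\theta}-R_\theta|\le D^{-\kappa}. \tag{4}$$

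The observable probabilities are thus estimated at a polynomial rate. The parameters are not.

**Theorem 1.** *Let $g=\Phi$, assume [A.1], and let $\Theta$ be defined by [A.2], [A.3] and [B.1]. For all large $D$:*

*(a) Procedure A satisfies $\sup_\Theta E\{|\hat\beta-\beta|+\sup_t|\hat m(t)-m(t)|\}\le e^{-c\ell_D}$.*

*(b) All estimators satisfy*
$$\sup_\Theta E|\hat\beta-\beta|\ge e^{-C\ell_D},\qquad\sup_\Theta E\inf_{a\in\mathbb R}\|\hat m-m-a\|_2\ge e^{-C\ell_D}.$$
*This remains true if it is known that $m$ is linear and that*
$$\sup|dF/dF_0-1|\le e^{-\ell_D}. \tag{5}$$

We begin with an extrapolation inequality of a classical type; compare Demanet and Townsend (2019).

**Lemma 1.** *Let $\rho\ge1$, and let $v$ be holomorphic and bounded by $\bar v$ on $|z|\le17\rho$. For every integer $n\ge1$,*
$$\max_{|z|\le\rho}|v(z)|\le(6\rho)^n\int_{-1}^1|v|+5\bar ve^{-n}.$$

*Proof.* The Taylor polynomial $v_n$ of degree $n-1$ satisfies $|v-v_n|\le2\bar v\{|z|/(17\rho)\}^n$ on $|z|\le\rho$. The $j$th Legendre polynomial is bounded by $1$ on $[-1,1]$ and by $(3\rho)^j$ on $|z|\le\rho$. Expanding $v_n$ in these polynomials gives
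$$\max_{|z|\le\rho}|v_n|\le\tfrac12n^2(3\rho)^n\int_{-1}^1|v_n|\le(6\rho)^n\int_{-1}^1|v_n|.$$
Combine the two bounds and use $6/17<1/e$. □

In particular, if $\rho\ge2$ and $\bar v\le e^{C\rho^2}$, taking for $n$ a large multiple of $\rho^2$ yields

$$\max_{|z|\le\rho}|v(z)|\le e^{-\rho^2}+\rho^{C'\rho^2}\int_{-1}^1|v|. \tag{6}$$

The lower bounds use only the following property of the link, listed as [G]. The function $g$ is entire, $|g(z)|\le e^{(\operatorname{Im}z)^2/2}$, and $S(z)=e^{z^2/2}g(z)$ satisfies $c\le|zS(z)|\le C$ on the discs $|z-iy|\le y/2$ for all large $y$. For $g=\Phi$, the growth bound follows from $\Phi(x+iy)=\int_{-\infty}^x\phi(w+iy)\,dw$. The bound on $S$ follows from $\Phi(z)\sim-\phi(z)/z$, valid uniformly on closed subsectors of $|\arg(-z)|<3\pi/4$ (Abramowitz and Stegun, 1964, 7.1.23). Under [G], every $A_{k,F}$ is entire and

$$|A_{k,F}(z)|\le e^{k(\operatorname{Im}z)^2/2}. \tag{7}$$

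Let $N\ge1$ be an integer and $r=\sqrt N$. For $P(\xi)=\sum_{j\le N}p_j\xi^j$, put $\|P\|=\sum_j|p_j|r^j$, and write $\partial=d/dz$. Since $j!\le N^j$ for $j\le N$, Cauchy's inequality gives

$$|P(\partial)v(z)|\le\|P\|\max_{|w-z|=r}|v(w)|. \tag{8}$$

The next lemma is the core of the paper. It is a quantitative statement in the spirit of Borel's (1897) theorem on the linear independence of exponentials.

**Lemma 2.** *Assume [G] and fix $K\ge1$. There is $C$ such that for all $N\ge1$, all polynomials $P_1,\dots,P_K$ of degree at most $N$ and all constants $a_0,a_1$,*
$$\int_{-\sqrt N}^{\sqrt N}\Big|a_0+a_1u+\sum_{k=1}^KP_k(\partial)(g^k)(u)\Big|\,du\ \ge\ e^{-CN}\max_k\|P_k\|.$$

*Proof.* Put $f_0(z)=a_0+a_1z$ and $w_0=|a_0|+|a_1|r$. For $k\ge1$ put $f_k=P_k(\partial)(g^k)$ and $w_k=\|P_k\|$. Let $f=\sum_{k=0}^Kf_k$. We discard indices with $w_k=0$ and normalize so that $\max_{0\le k\le K}w_k=1$.

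*Step 1: the size of one term.* Let $\mathcal D_B$ be the disc $|z-iBr|\le r$. We claim that there are $B_0,C_1$, depending only on $g$ and $K$, such that for all $B\ge B_0$,

$$w_ke^{N(kB^2/2-C_1B)}\le\max_{\mathcal D_B}|f_k|\le w_ke^{N(kB^2/2+C_1B)}. \tag{9}$$

For $k=0$ the maximum lies between $w_0/(B+2)$ and $(B+1)w_0$. For $k\ge1$, (8) bounds it by $w_ke^{k(B+2)^2N/2}$. It remains to prove the lower bound for $k\ge1$.

Write $P=P_k$, and define the polynomial $H$ by $P(\partial)e^{-kz^2/2}=H(z)e^{-kz^2/2}$. With $W$ standard normal,
$$H(z)=E\,P(-kz+i\sqrt k\,W),\qquad P(\xi)=E\,H(-\xi/k+W/\sqrt k).$$
Both formulas follow by taking $P(\xi)=e^{t\xi}$ and comparing powers of $t$. By the first, replacing $P$ with $P^{(j)}$ replaces $H$ with $(-k)^{-j}H^{(j)}$. As $g^k=e^{-kz^2/2}S^k$, Leibniz' rule gives

$$f_k(z)=e^{-kz^2/2}\sum_{j=0}^N(-k)^{-j}H^{(j)}(z)\,\frac{(S^k)^{(j)}(z)}{j!}. \tag{10}$$

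Let $|H|$ attain its maximum $H^*$ over $\mathcal D_B$ at $z_0$. Bernstein's inequality for polynomials on a disc gives
$$|H^{(j)}(z_0)|\le(N/r)^jH^*=r^jH^*.$$
For $B\ge4$, the disc of radius $Br/4$ about $z_0$ lies in $|z-iBr|\le Br/2$. By [G] and Cauchy's inequality, for large $B$,
$$|(S^k)^{(j)}(z_0)|/j!\le C|S(z_0)|^k\{4/(Br)\}^j.$$
At $z_0$, the $j$th term of (10) is therefore at most $C(4/B)^j$ times the term $j=0$ in modulus. Moreover $-\operatorname{Re}z_0^2\ge(B^2-2B)N$. If $B_0$ is large enough, it follows that

$$|f_k(z_0)|\ge\tfrac12H^*\{c/(Br)\}^ke^{k(B^2-2B)N/2}. \tag{11}$$

We now compare $H^*$ with $\|P\|$. The maximum principle for $H(z)/(z-iBr)^N$ outside $\mathcal D_B$ shows that, for all $z$,
$$|H(z)|\le H^*(B+|z|/r)^N\le H^*B^Ne^{r|z|}.$$
For $|\xi|\le2r$, the formula for $P$ then gives
$$|P(\xi)|\le H^*B^NEe^{2N+r|W|}\le2H^*B^Ne^{5N/2}.$$
Cauchy's inequality for the coefficients yields $\|P\|\le4H^*B^Ne^{5N/2}$. With (11), this proves (9).

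*Step 2: one term dominates.* Put $C_2=2C_1+\log(2K)$, and increase $B_0$ so that $B_0>2C_2$. Let $\lambda_k(B)=N^{-1}\log w_k+kB^2/2$. Call $B$ bad for a pair $k\ne l$ if $|\lambda_k(B)-\lambda_l(B)|\le C_2B$.

If $B<B'$ are both bad for the same pair, then $(B'^2-B^2)/2\le C_2(B+B')$, that is, $B'-B\le2C_2$. Each pair thus spoils at most one of the values $2^jB_0$, $j=0,\dots,K^2$. There are at most $K^2$ pairs, so one of these values is bad for none.

For this $B$, take the index with the largest $\lambda_k(B)$, and note that this largest value is nonnegative. Its lower bound in (9) is at least $2K$ times the upper bound for any other index. Hence $\max_{\mathcal D_B}|f|\ge\frac12e^{-C_1BN}$. With the constant $\rho=2^{K^2}B_0+1$ we obtain
$$\max_{|z|\le\rho}|f(rz)|\ge e^{-C_3N}.$$

*Step 3: back to the real line.* By (8) and [G], $v(z)=f(rz)$ is bounded by $\bar v=e^{CN}$ on $|z|\le17\rho$. Apply Lemma 1 with $n$ a fixed multiple of $N$, so large that $5\bar ve^{-n}\le\frac12e^{-C_3N}$. Then
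$$\int_{-r}^r|f|\ge\int_{-1}^1|v|\ge\tfrac12e^{-C_3N}(6\rho)^{-n}\ge e^{-CN}.\qquad\square$$

We pass to the dual statement, by the argument used for matching moments in Lepski, Nemirovski and Spokoiny (1999). It says that the single function $F$ can steer $K$ curves independently.

**Proposition 1.** *Assume [G] and fix $K$. There is $C_*$ with the following property. Let $N\ge1$, and let $\tau_1,\dots,\tau_K$ be holomorphic and bounded by $e^{-C_*N}$ on $|z|\le\sqrt N$, and real on the real axis. Then some distribution $F_1$ satisfies [B.1], $|dF_1/dF_0-1|\le e^{-N}$, and*
$$|A_{k,F_1}(a)-A_{k,F_0}(a)-\tau_k(a)|\le(|a|/\sqrt N)^{N+1},\qquad|a|\le\sqrt N,\quad k\le K.$$

*Proof.* The functions $f$ of Lemma 2 with real coefficients form a subspace of $L^1([-r,r],F_0)$. On it define $\Lambda(f)=\sum_kP_k(\partial)\tau_k(0)$. The density of $F_0$ is at least $e^{-CN}$ on $[-r,r]$. By (8) and Lemma 2, $\Lambda$ is well defined and has norm at most $e^{(C-C_*)N}$, where $C$ does not depend on $C_*$.

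By the Hahn–Banach theorem, $\Lambda(f)=\int fh\,dF_0$ for some $h$ that vanishes outside $[-r,r]$ and satisfies $|h|\le e^{(C-C_*)N}$. Take $C_*\ge C+1$ and put $dF_1=(1+h)\,dF_0$. The choices $f=1$ and $f=u$ show that $F_1$ is a probability distribution with mean zero. Also $\int e^{u^2/M}dF_1\le(1+e^{-1})\sqrt2<2$, so [B.1] holds.

The choices $f=\partial^j(g^k)$, $0\le j\le N$, show that $A_{k,F_1}-A_{k,F_0}-\tau_k$ has a zero of order at least $N+1$ at the origin. On $|z|\le r$ this function is bounded by $e^{KN/2}\sup|h|+e^{-C_*N}$, which is at most $1$ if $C_*$ is large. Schwarz's lemma completes the proof. □

**Corollary 1.** *Assume [G] and [A.1]. Fix $L>0$ and a real polynomial $\psi$. There is $C$ such that, for large $D$ and every $|\delta|\le e^{-C\ell_D}$, some $F_1$ satisfying [B.1] and (5) has the following property. For every index with $|\eta|\le L$, the samples generated by*
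$$\big(\eta+\delta\psi(\eta),\,F_0\big)\qquad\text{and}\qquad(\eta,\,F_1)$$
*are within total variation distance $4^J/D$.*

*Proof.* Take $K=J$, $N=\lceil5\ell_D\rceil$ and $\tau_k(z)=A_{k,F_0}(z+\delta\psi(z))-A_{k,F_0}(z)$. If $C$ is large, then $|\delta\psi|\le1$ on $|z|\le r$. There, by (7) and Cauchy's inequality, $|\tau_k|\le|\delta\psi|e^{5JN}\le e^{-C_*N}$. For large $D$ we have $(L/\sqrt N)^{N+1}\le D^{-2}$. Apply Proposition 1 and (2). □

*Proof of Theorem 1.* (b) Take $m(t)=t_1/2$, $\beta=(1,0,\dots,0)^t$, $\psi(z)=z$ and $\delta=e^{-C\ell_D}$ in Corollary 1. Both $((1+\delta)m,(1+\delta)\beta,F_0)$ and $(m,\beta,F_1)$ belong to $\Theta$, and they are at least $c\delta$ apart in either loss. The sum of the risks at these two points is therefore at least $c\delta(1-4^J/D)$.

(a) Let $W_1,W_2,\dots$ be independent standard normal variables, independent of $u\sim F$. Then $A_{k,F}$ is the distribution function of $\max_{j\le k}W_j-u$. Under [B.1], therefore,

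$$|A_{k,F}(a)-1(a>0)|\le Ce^{-ca^2}. \tag{12}$$

The function $\Phi(1-\Phi)$ is even and has integral $1/\sqrt\pi$. By Fubini's theorem, for $b>0$ and every centred $F$,

$$\int Q_F(\alpha+by)\,dy=\frac1{\sqrt\pi\,b},\qquad\int yQ_F(\alpha+by)\,dy=-\frac{\alpha}{\sqrt\pi\,b^2}. \tag{13}$$

By (3), (4) and Markov's inequality, $\sup|R_{\hat\theta}-R_\theta|\le D^{-\kappa}$ outside an event of probability $O(\varepsilon_D)$. The loss is bounded, so we may assume this inequality.

Choose $x_0$ of length $1/2$ along the bisector of $\beta$ and $\pm\hat\beta$, with the sign that makes their angle at most $\pi/2$. Then $b=x_0^t\beta$ and $\hat b=x_0^t\hat\beta$ satisfy $b,|\hat b|\in[1/(3M),M]$. Fix $t$ and $x\in[-\frac12,\frac12]^p$, and put $\alpha=\eta(t,x)$, $\hat\alpha=\hat\eta(t,x)$ and
$$v_k(y)=A_{k,F}(\alpha+by)-A_{k,\hat F}(\hat\alpha+\hat by),\qquad k=1,2.$$
Then $|v_k|\le2D^{-\kappa}$ on $[-1,1]$. By (7) we may apply (6) with $\rho^2=c_1\ell_D$. For small $c_1$ this gives $|v_k|\le2e^{-\rho^2}$ on $[-\rho,\rho]$.

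Evaluating $v_1$ at $\rho$ and using (12) shows that $\hat b>0$. Using (12) also for $|y|>\rho$, we get

$$\int(1+|y|)\,|v_k(y)|\,dy\le e^{-c\ell_D}. \tag{14}$$

Applied to $v_1-v_2$, (13) now gives $|b-\hat b|+|\alpha-\hat\alpha|\le Ce^{-c\ell_D}$, uniformly in $t$ and $x$. Taking $x=0$ bounds $\hat m-m$. Taking for $x$ half a coordinate vector then bounds $\hat\beta-\beta$. □

**Remark 1.** One of the two points in the proof of (b) has exactly normal effects. At this point, any confidence interval for $\beta_1$ with coverage $1-\alpha$ throughout $\Theta$ has length at least $e^{-C\ell_D}$ with probability at least $1-2\alpha-o(1)$. No preliminary test of normality helps, since the two samples are asymptotically indistinguishable.

## 3 Testing Linearity when the Effects Need Not Be Normal

The lower bound above changes only the scale of the index. We now show that its shape can be just as hard to determine. Let $p=0$ and consider

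$$H_0:\quad m(t)=\gamma_0+t^t\gamma,\quad|\gamma_0|,|\gamma|\le M,\quad F\text{ satisfies [B.1]}.$$

As alternatives we take models with normal effects,

$$m_\delta(t)=t_1+\delta\psi(t_1),\qquad F=F_0. \tag{15}$$

The following test uses neither $\psi$ nor $\sigma$.

**Procedure B.**

1. Run Procedure A with $s=1$, Hölder radius $M(1+\sqrt q)$, and $F$ restricted by [B.1].
2. Reject if $\inf_{\theta\in H_0}\|R_{\hat\theta}-R_\theta\|_2>\varepsilon_D^{1/2}$.

**Theorem 2.** *Let $g=\Phi$ and $p=0$, assume [A.1], and let $\psi$ be a real polynomial of degree at least two. There are $c,C,\delta_0>0$ such that:*

*(a) For large $D$ and $|\delta|\le e^{-C\ell_D}$, every test of level $\alpha$ for $H_0$ has power at most $\alpha+4^J/D$ against (15). This holds even if the level is required only for $F$ satisfying (5).*

*(b) The size of Procedure B tends to zero. Its power against (15) tends to one uniformly over $e^{-c\ell_D}\le|\delta|\le\delta_0$.*

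*Proof.* Part (a) is Corollary 1 with $\eta(t)=t_1$.

For (b), the size is $O(\varepsilon_D)$ by (3). By (3) and (4), it suffices to show that no null regression function is within $D^{-\kappa}$ of that of (15) in supremum norm.

We first choose two numbers that will expose the nonlinearity. Write $A_k=A_{k,F_0}$ and $\mathcal M_k(\lambda)=\int e^{\lambda y}dA_k(y)$. Let $E_{k,\lambda}$ be expectation under the tilted law $e^{\lambda y}dA_k(y)/\mathcal M_k(\lambda)$, and put
$$\Gamma_\psi(\lambda)=E_{2,\lambda}\psi-E_{1,\lambda}\psi.$$
The maximum of $W_1,W_2$ is distributed as $(W_1+|W_2|)/\sqrt2$. Hence

$$\mathcal M_2(\lambda)/\mathcal M_1(\lambda)=2\Phi(\lambda/\sqrt2), \tag{16}$$

as the factor due to the random effect cancels. For the identity function this gives $\Gamma_{\rm id}(\lambda)=\frac d{d\lambda}\log\Phi(\lambda/\sqrt2)>0$.

Let $\lambda\to-\infty$. The first tilted law is normal, with mean $(1+\sigma^2)\lambda$ and fixed variance. The second is that of a normal variable with mean $(\frac12+\sigma^2)\lambda$ and fixed variance, plus a nonnegative variable stochastically smaller than $|W_2|$. If $\psi$ has degree $j\ge2$ and leading coefficient $\psi_j$, then
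$$\Gamma_\psi(\lambda)\sim\psi_j\{(\tfrac12+\sigma^2)^j-(1+\sigma^2)^j\}\lambda^j,\qquad\Gamma_{\rm id}(\lambda)\sim|\lambda|/2.$$
So $\Gamma_\psi/\Gamma_{\rm id}$ is not constant. Fix nonzero $\lambda_1,\lambda_2$ at which it takes different values.

Now suppose that a null parameter, with distribution $\tilde F$, does come within $D^{-\kappa}$. On the line $t=(y,0,\dots,0)$ its index is $\gamma_0+by$. Put $\tilde A_k(y)=A_{k,\tilde F}(\gamma_0+by)$ and
$$v_k(y)=\tilde A_k(y)-A_k(y+\delta\psi(y)),\qquad k=1,2.$$
Then $|v_k|\le2D^{-\kappa}$ on $[-1,1]$. For small $\delta_0$ and large $D$ this implies $\tilde A_1(1)-\tilde A_1(-1)\ge c$. As $0\le A_{1,\tilde F}'\le1$, the slope $b$ is positive and bounded away from zero. So $\tilde A_k$ satisfies a bound of the form (12).

Put $\rho^2=C_0\log(1/|\delta|)$ with $C_0$ large. For small $\delta_0$ we have $|\delta\psi|\le1$ on $|y|\le17\rho$, so (6) applies to $v_k$. If $|\delta|\ge e^{-c\ell_D}$ with $c$ small relative to $1/C_0$, it yields $|v_k|\le2e^{-\rho^2}$ on $[-\rho,\rho]$.

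On this interval expand $A_k(y+\delta\psi(y))$ to first order in $\delta$, noting that $A_k'$ and $A_k''$ have Gaussian tails. Outside it use (12). As $C_0$ is large, we obtain for $\lambda\in\{\lambda_1,\lambda_2\}$
$$\int e^{\lambda y}(\tilde A_k-A_k)\,dy=\delta\int e^{\lambda y}\psi A_k'\,dy+O(\delta^2).$$
After integration by parts, the moment generating function $\tilde{\mathcal M}_k$ of $\tilde A_k$ satisfies
$$\log\tilde{\mathcal M}_k(\lambda)=\log\mathcal M_k(\lambda)-\delta\lambda E_{k,\lambda}\psi+O(\delta^2).$$
The argument for (16) gives $\tilde{\mathcal M}_2/\tilde{\mathcal M}_1=2\Phi\{\lambda/(\sqrt2\,b)\}$, whatever $\tilde F$ is. Therefore
$$\log\Phi\{\lambda/(\sqrt2\,b)\}-\log\Phi(\lambda/\sqrt2)=-\delta\lambda\Gamma_\psi(\lambda)+O(\delta^2).$$
It follows first that $b-1=O(\delta)$. Expanding the left side then gives
$$\frac{\Gamma_\psi(\lambda_i)}{\Gamma_{\rm id}(\lambda_i)}=\frac{1-1/b}{\delta}+O(\delta),\qquad i=1,2.$$
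All remainders are uniform over $H_0$. For small $\delta_0$ this contradicts the choice of $\lambda_1,\lambda_2$. □

Part (a) covers every way of choosing critical values, including any bootstrap. If a test is consistent against (15) with $\delta=D^{-a}$ for some $a>0$, then its rejection probability tends to one along a sequence of linear models with nearly normal effects.

**Remark 2.** Small slopes are worse still. Take $\gamma_1=e^{-\sqrt{\log D}}$, $N=\lceil2\sqrt{\log D}\rceil$, $\delta=e^{-CN}$ and $\psi(z)=z^2$ in the proof of Corollary 1. For $|a|\le\gamma_1$, the error in Proposition 1 is at most $\gamma_1^N\le D^{-2}$. So $m(t)=\gamma_1t_1+\delta\gamma_1^2t_1^2$ with normal effects is undetectable, although its distance from the linear functions is at least $e^{-C\sqrt{\log D}}$.

## 4 Alternatives and Extensions

### 4.1 Predicting an Area Proportion

One might hope that the difficulty concerns only the link scale and disappears for the area proportions. It does not. If area 1 has $i$ successes and index $a=\eta(Z_1)$, the best predictor of $\mu_1$ is
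$$\pi_\theta=\frac{\int g(a+u)^{i+1}\{1-g(a+u)\}^{J-i}\,dF(u)}{\int g(a+u)^i\{1-g(a+u)\}^{J-i}\,dF(u)}.$$
The regret of a predictor $\hat\mu_1$ based on the whole sample is
$$E(\hat\mu_1-\mu_1)^2-E(\pi_\theta-\mu_1)^2=E(\hat\mu_1-\pi_\theta)^2.$$

**Theorem 3.** *Under the assumptions of Theorem 1, the minimax regret over $\Theta$ lies between $e^{-C\ell_D}$ and $e^{-c\ell_D}$ for large $D$. The upper bound holds for $\pi_{\hat\theta}$. The lower bound holds even if $m$ and $\beta$ are known and $F$ satisfies (5).*

*Proof.* The denominator of $\pi_\theta$ lies in $[c,1]$ and involves only $A_{k,F}(a)$, $k\le J$. The numerator involves in addition $A_{J+1,F}(a)$, with coefficient $\pm1$.

For the lower bound, apply Proposition 1 with $K=J+1$, $N=\lceil5\ell_D\rceil$, $\tau_1=\dots=\tau_J=0$ and $\tau_{J+1}\equiv\delta=e^{-C_*N}$. By (2), the samples under $F_0$ and $F_1$ are within total variation distance $4^J/D$. The two best predictors differ by at least $\delta-CD^{-2}\ge\delta/2$ at every sample point. So one of the two regrets is at least $(1-4^J/D)\delta^2/16$.

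For the upper bound, work on the event used in the proof of Theorem 1(a). From (14) and the bounds on $\hat\alpha-\alpha$ and $\hat b-b$,
$$\omega:=\int|A_{1,F}-A_{1,\hat F}|\le Ce^{-c\ell_D}.$$
Integration by parts gives
$$A_{k,F}(a)-A_{k,\hat F}(a)=-\int(\Phi^k)'(a+u)\,\{F(u)-\hat F(u)\}\,du.$$
By [B.1] and the case $k=1$, the Fourier transform of the function $F-\hat F$ is bounded by $\min(C,\omega e^{\xi^2/2})$. Shifting the contour by $|\xi|/k$ bounds the Fourier transform of $(\Phi^k)'=k\Phi^{k-1}\phi$ by $ke^{-\xi^2/(2k)}$. Since $\min(1,x)\le x^{1/(2k)}$, Fourier inversion yields
$$\sup|A_{k,F}-A_{k,\hat F}|\le C\omega^{1/(2k)},\qquad k\le J+1.$$
Together with the bound on $\hat\eta-\eta$, this gives $|\pi_{\hat\theta}-\pi_\theta|\le Ce^{-c\ell_D}$. The complementary event contributes $O(\varepsilon_D)$. □

### 4.2 Other Links without Polynomial Rates

**Corollary 2.** *The lower bounds of Theorems 1, 2 and 3 hold for every finite normal mixture $g(z)=\sum_jw_j\Phi\{(z-a_j)/\nu_j\}$ with positive weights and $\nu_1<\nu_j$ for all $j>1$.*

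*Proof.* An affine change of the link scale reduces Corollary 1 and the construction in Theorem 3 to the case $a_1=0$, $\nu_1=1$. So it suffices to check [G] in this case. The growth bound holds for each component. On the discs in [G] we have $\operatorname{Re}z^2\le-|z|^2/2$. By the asymptotic formula for $\Phi$, the components $j>1$ contribute $O(e^{-c|z|^2})$ to $S$, and $zS(z)\to-w_1/\sqrt{2\pi}$. □

These mixtures are uniformly dense among the continuous distribution functions. In particular they come arbitrarily close to the logistic function, to which we turn now.

### 4.3 The Logistic Link

For $g(z)=1/(1+e^{-z})$ we have $A_{1,F}'=Q_F$ for every $F$. This identity underlies the attenuation formula of Neuhaus, Kalbfleisch and Hauck (1991). It leads to the rates that Stone (1982) and Ingster (1993) showed to be optimal in the classical problems without random effects.

**Theorem 4.** *Let $g$ be logistic, assume [A.1], and let $\Theta$ be defined by [A.2] with $s\ge1$ and by [B.2].*

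*(a) Procedure A satisfies*
$$\sup_\Theta E\Big\{|\hat\beta-\beta|^2+\inf_{a\in\mathbb R}\|\hat m-m-a\|_2^2\Big\}\le CD^{-2s/(2s+q)}.$$

*(b) Let $p=0$, $\alpha\in(0,1)$ and $\rho_D=D^{-2s/(4s+q)}$. There is $C_\alpha$ such that, for large $D$, some test has level $\alpha$ at all $\theta\in\Theta$ with linear $m$, and power at least $1-\alpha$ at all $\theta\in\Theta$ whose $m$ has $L^2$ distance at least $C_\alpha\rho_D$ from the functions $\gamma_0+t^t\gamma$.*

*Proof.* For two parameters write $R_\theta=(A,Q)^t$ and $R_{\tilde\theta}=(\tilde A,\tilde Q)^t$. The identity gives $\nabla A=Q\nabla\eta$ and $\nabla\tilde A=\tilde Q\nabla\tilde\eta$ almost everywhere, so
$$\tilde Q\,\nabla(\eta-\tilde\eta)=\nabla(A-\tilde A)-(Q-\tilde Q)\nabla\eta.$$
Let $\zeta$ be $\eta-\tilde\eta$ minus its Lebesgue mean. By Bogovskii (1979), there is a vector field $w$ in the Sobolev space $H_0^1$ of the cube with $\operatorname{div}w=\zeta$ and $\|w\|_{H^1}\le C\|\zeta\|_2$. Integrating by parts twice,
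$$\|\zeta\|_2^2=-\int w^t\nabla\zeta=\int(A-\tilde A)\operatorname{div}(w/\tilde Q)+\int(Q-\tilde Q)\,w^t\nabla\eta/\tilde Q.$$
By [B.2] we have $\tilde Q\ge c$, and $\eta$ and $\tilde Q$ are uniformly Lipschitz. Hence

$$\inf_{a\in\mathbb R}\|\eta-\tilde\eta-a\|_2\le C\|R_\theta-R_{\tilde\theta}\|_2. \tag{17}$$

Functions of $t$ are orthogonal to the coordinates of $x$ on the cube. So (a) follows from (17) and (3).

For (b), split the sample in half. The null class has entropy $O(\varepsilon^{-\kappa})$ for every $\kappa>0$. Take $\kappa$ small, and run Procedure A over this class on the first half, with mesh $D^{-1/(2+\kappa)}$. The fit $\tilde R$ satisfies $E\|\tilde R-R_\theta\|_2^2=o(\rho_D^2)$ uniformly under the null.

Partition the cube into cubes of side $h\asymp\rho_D^{1/s}$. Let $\Pi$, with kernel $\Pi(t,t')$, be the $L^2$ projection on piecewise polynomials of degree at most $\lceil s\rceil$. Let $U$ be the average of
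$$\Pi(T_d,T_{d'})\{V_d-\tilde R(T_d)\}^t\{V_{d'}-\tilde R(T_{d'})\}$$
over pairs $d\ne d'$ in the second half. Put $\Delta=R_\theta-\tilde R$, and let $f$ be the design density. Given the first half, $U$ has mean $\bar U=\|\Pi(f\Delta)\|_2^2$. By Hoeffding's decomposition, its variance is at most
$$C(\bar U/D+h^{-q}/D^2)\le C(\bar U\rho_D^2+\rho_D^4).$$

Under the null, $E\bar U=o(\rho_D^2)$. In general $\Delta$ has bounded Hölder norm of order $s$, so $\|\Delta-\Pi\Delta\|_2\le C\rho_D$. Pairing $f\Delta$ with $\Pi\Delta$ gives
$$\bar U^{1/2}\ge M^{-1}\|\Pi\Delta\|_2-M\|\Delta-\Pi\Delta\|_2\ge M^{-1}\|\Delta\|_2-C\rho_D.$$
Under the alternative, (17) then yields $\bar U^{1/2}\ge(cC_\alpha-C)\rho_D$. Reject when $U$ exceeds a large multiple of $\rho_D^2$. For $C_\alpha$ large enough, Chebyshev's inequality bounds both error probabilities by $\alpha$. □

### 4.4 Scope of the Results

Theorems 1, 2 and 4 also hold for unequal nonrandom area sizes $2\le n_d\le J$. The procedures use only two responses per area, and discarding responses cannot increase a total variation distance.

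Several questions remain open. We have determined the order of the exponent but not its constant. Our constants depend on $J$, so the results do not measure the numerical size of the effect for a given sample. Growing area sizes and covariates that vary within areas are not covered. Finally, for the probit model without linear part, our positive result concerns the alternatives (15). Over a full Hölder class of alternatives we have only lower bounds.

## 5 Technical Assumptions

Throughout, $M\ge\max(2,4\sigma^2)$ is a fixed known constant. The conditions on the sample and the regression function are:

**A.1** The areas are independent and identically distributed. The covariate $Z_d$ has a density on $[-1,1]^{q+p}$, $q\ge1$, with values in $[1/M,M]$, and $u_d\sim F$ is independent of $Z_d$. Given $(Z_d,u_d)$, the $J\ge2$ responses are independent and follow (1). The number $J$ is fixed.

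**A.2** We have $|\beta|\le M$. For a fixed $s>0$, the derivatives of $m$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

**A.3** We have $p\ge1$ and $|\beta|\ge1/M$.

The procedures do not use the design density, and the lower bounds hold for each given design density. For the random effects we use one of the following:

**B.1** $\int u\,dF=0$ and $\int e^{u^2/M}dF\le2$.

**B.2** $F([-M,M])\ge1/2$.

Note that $\int e^{u^2/M}dF_0\le\sqrt2$, and that [B.2] requires no moments. The condition on the link in the lower bounds is:

**G** The distribution function $g$ extends to an entire function with $|g(z)|\le e^{(\operatorname{Im}z)^2/2}$. There are $c,C,y_0>0$ such that $c\le|ze^{z^2/2}g(z)|\le C$ whenever $|z-iy|\le y/2$ and $y\ge y_0$.
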